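# Sign Consistency of the Generalized Ridge-Lasso in Fixed Dimension via Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

**Summary.** We give a short proof of the sign consistency theorem of Daye and Jeng (2007) for the generalized ridge-lasso estimator, in corrected form. The setting is theirs: fixed dimension, a positive definite limiting Gram matrix, i.i.d. errors with finite variance, and tuning parameters of order $o(n)$. Sufficiency and necessity both come from one Pythagorean identity, which compares a point with its projection on the true model. The proof solves no Karush–Kuhn–Tucker system and needs no central limit theorem. A correction is unavoidable, because the printed conditions have a reversed sign and omit a ridge term from the Gram matrix. We give counterexamples to the printed statements, and recover them, with the sign repaired, under rate restrictions that cannot be dropped.

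*Keywords:* Elastic net; Irrepresentable condition; Lasso; Orthogonal projection; Sign consistency; Weighted fusion

## 1 Introduction

Let the data follow the linear model

$$\mathbf y=\mathbf X\beta^*+\epsilon, \tag{1}$$

with a deterministic $n\times p$ design and i.i.d. centered errors of variance $\sigma^2\in(0,\infty)$. The dimension $p$, the vector $\beta^*$ and the error distribution do not change with $n$. For a symmetric positive semi-definite matrix $\mathbf Q$, the generalized ridge-lasso (GRIL) estimator $\hat\beta$ minimizes

$$L(\beta)=\|\mathbf y-\mathbf X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\beta^T\mathbf Q\beta . \tag{2}$$

Daye and Jeng (2007) introduced this family to treat their weighted fusion estimator together with the naïve elastic net of Zou and Hastie (2005). Their main theoretical result, stated in two halves as Theorems 3 and 4, gives conditions under which $\hat\beta$ has the signs of $\beta^*$ with probability tending to one. That result is our subject. All references to their work concern the technical report; we have not checked the 2009 journal version.

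Their proof follows the treatment of the lasso by Zhao and Yu (2006). Yuan and Lin (2007) and Jia and Yu (2010) obtained the corresponding condition for the elastic net. Slawski et al. (2010) gave a necessary condition for general $\mathbf Q$ when $\lambda_2/\lambda_1$ has a finite positive limit. Zhu et al. (2021) proved sufficiency for Gaussian designs when $\mathbf Q$ is the covariance of the predictors.

The usual proof, which is also the pattern of the primal-dual witness method of Wainwright (2009), has three stages.

1. Write the Karush–Kuhn–Tucker (KKT) conditions of the nonsmooth problem as a block system.
2. Solve the active block for a candidate estimator, and substitute it into two families of inequalities, one for its signs and one for dual feasibility.
3. Control the two resulting noise vectors by normal limits, or by distributional assumptions such as Gaussian tails and, for the converse, symmetry.

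We replace the first two stages by a comparison of values of $L$. Comparing $\hat\beta$ with $\beta^*$ shows that they are close. Comparing $\hat\beta$ with its own projection on the true model then shows that it equals this projection. Since projections do not increase length, the third stage reduces to Chebyshev's inequality. The converse uses the same identity and an elementary bound for one weighted sum of errors. Without a central limit theorem, the second regularity condition of Daye and Jeng is no longer needed.

The ingredients have precedents. The expansion of $L$ about $\beta^*$ is that of Knight and Fu (2000). Fan and Li (2001, Lemma 1) prove sparsity by comparing a point with the point obtained by setting its inactive coordinates to zero. We use instead the projection familiar from the Frisch–Waugh–Lovell theorem. The closest lasso arguments we know are those of Tropp (2006, Lemma 6), who perturbs the minimizer restricted to a support, and van de Geer and Bühlmann (2009, Lemma 6.2), who eliminate the active block in the noiseless problem. Both rely on subgradient optimality conditions. Our contribution is the proof, and we do not claim the form of the condition as new.

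**Theorems 3 and 4 of Daye and Jeng are false as printed.** We prove them with the condition that their own equations (25)–(27) yield, over the whole range of tuning parameters they allow. Their printed condition differs from this one by a sign and by a term that is not always negligible.

Section 2 gives the identity and the two theorems. Section 3 treats the printed conditions and contains the counterexamples. Section 4 is a short discussion, and the remaining proofs are in the Appendix.

## 2 Generalized ridge-lasso estimator

### 2.1 Definitions

Order the coordinates so that $\beta_j^*\ne0$ exactly for $j\le q$. Subscripts 1 and 2 mark the corresponding blocks of vectors and matrices, and $\mathbf s=\operatorname{sgn}(\beta^*)$. We take $q<p$. If $q=p$, there is no condition to check, and the first paragraph of Appendix 5.1 already proves sign consistency.

The regularity conditions of Daye and Jeng are the following, with $\mathbf x_i^T$ the $i$th row of $\mathbf X$.

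- **(R1)** $\mathbf C^n=\mathbf X^T\mathbf X/n$ converges to a positive definite matrix.
- **(R2)** $\max_{i\le n}\|\mathbf x_i\|^2/n\to0$.

The matrix $\mathbf Q$ may be fixed or may run through a bounded deterministic sequence. Under (R1) this includes weighted fusion with weights $|\rho_{ij}|^\gamma/(1-|\rho_{ij}|)$, because the correlations $\rho_{ij}$ between distinct predictors stay away from $\pm1$.

A *tuning sequence* is a deterministic choice of $\lambda_1,\lambda_2\ge0$, both $o(n)$. It is *sign consistent* if $P(\operatorname{sgn}(\hat\beta)=\mathbf s)\to1$. Daye and Jeng call the estimator sign consistent when at least one such sequence exists. Our theorems apply to each sequence separately.

Put

$$\mathbf A=\mathbf X^T\mathbf X+\lambda_2\mathbf Q,\qquad \|u\|_A^2=u^T\mathbf Au,\qquad \mathbf h=\lambda_1\mathbf s+2\lambda_2\mathbf Q\beta^* .$$

Under (R1) we have $\mathbf A=O(n)$, and there is $\kappa>0$ such that, for all large $n$ and all $u$,

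$$\|u\|_A\ge\|\mathbf Xu\|\ge\sqrt{\kappa n}\,\|u\| . \tag{3}$$

We consider only such $n$. Finally, define

$$\mathbf m=(m_j)_{j>q}=\mathbf A_{21}\mathbf A_{11}^{-1}\mathbf h_{(1)}-\mathbf h_{(2)},\qquad \Delta=\lambda_1-\|\mathbf m\|_\infty . \tag{4}$$

### 2.2 The projection identity

Let $\Pi$ be the projection on the true model $\{u:u_{(2)}=0\}$ that is orthogonal for $\|\cdot\|_A$. For $j>q$, let $\mathbf d_j=\mathbf e_j-\Pi\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. The $\mathbf d_j$ are the columns of

$$\begin{pmatrix}-\mathbf A_{11}^{-1}\mathbf A_{12}\\ \mathbf I\end{pmatrix},$$

so $m_j=-\mathbf h^T\mathbf d_j$. Since $\|\mathbf d_j\|\ge1$ and $\|\mathbf d_j\|_A\le\|\mathbf e_j\|_A$, (3) gives

$$\kappa n\le\|\mathbf X\mathbf d_j\|^2\le A_{jj}. \tag{5}$$

Set

$$\mathbf g=2\mathbf X^T\epsilon-\mathbf h,\qquad T_j=\mathbf g^T\mathbf d_j=m_j+2\epsilon^T\mathbf X\mathbf d_j,$$

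$$F(u)=\|u\|_A^2-\mathbf g^Tu+\lambda_1\|u_{(2)}\|_1 .$$

**Lemma 1.** *For every $u\in\mathbb R^p$,*

$$L(\beta^*+u)-L(\beta^*)\ge F(u), \tag{6}$$

*with equality if the first $q$ coordinates of $\beta^*+u$ have signs $\mathbf s_{(1)}$. Moreover,*

$$F(u)-F(\Pi u)=\|u-\Pi u\|_A^2+\sum_{j>q}\big(\lambda_1|u_j|-T_ju_j\big). \tag{7}$$

*Proof.* For (6), expand the two quadratic terms of $L$ and use $|\beta_j^*+u_j|\ge|\beta_j^*|+s_ju_j$ for $j\le q$. This is an equality when $\beta_j^*+u_j$ has sign $s_j$. For (7), use Pythagoras' theorem and $u-\Pi u=\sum_{j>q}u_j\mathbf d_j$. □

Thus, near $\beta^*$, leaving the true model in direction $\mathbf d_j$ costs $\lambda_1$ per unit and gains $T_j$ per unit, to first order. The gain has mean $m_j$ and standard deviation of order $\sqrt n$.

### 2.3 Variable selection consistency

For $\lambda_1>0$, write $\tilde{\mathbf v}=\mathbf m/\lambda_1$. In terms of $\tilde{\mathbf C}=\mathbf C^n+(\lambda_2/n)\mathbf Q$,

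$$\tilde{\mathbf v}=\tilde{\mathbf C}_{21}\tilde{\mathbf C}_{11}^{-1}\mathbf s_{(1)}+\frac{2\lambda_2}{\lambda_1}\big(\tilde{\mathbf C}_{21}\tilde{\mathbf C}_{11}^{-1}\mathbf Q_{11}-\mathbf Q_{21}\big)\beta^*_{(1)} .$$

The corrected forms of conditions (16) and (17) of Daye and Jeng are as follows.

*Sufficient condition:*

$$\lambda_1/\sqrt n\to\infty,\quad\text{and}\quad\|\tilde{\mathbf v}\|_\infty\le1-\eta\ \text{ for some }\eta>0\text{ and all large }n. \tag{8}$$

*Necessary condition:*

$$\lambda_1>0\quad\text{and}\quad\|\tilde{\mathbf v}\|_\infty<1\ \text{ for all large }n. \tag{9}$$

**Theorem 1.** *In the setting of Section 2.1, assume (R1). A tuning sequence is sign consistent if (8) holds or, more generally, if $\Delta/\sqrt n\to\infty$.*

**Theorem 2.** *In the setting of Section 2.1, assume (R1). Every sign consistent tuning sequence satisfies $\liminf\Delta/\sqrt n>0$, and hence satisfies (9).*

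The proofs are in Appendix 5.1 and 5.2.

*Remark 1:* Neither theorem uses (R2), symmetry of the errors, or the lower growth bound on $\lambda_2$ imposed by Daye and Jeng. Taking $\lambda_2=0$ gives the irrepresentable conditions for the lasso, and taking $\mathbf Q=\mathbf I$ gives those for the elastic net.

*Remark 2:* If (R2) also holds, a tuning sequence is sign consistent if and only if $\Delta/\sqrt n\to\infty$. This refinement is proved at the end of Appendix 5.2. It is our only use of a central limit theorem, and nothing else depends on it.

## 3 The conditions as printed

### 3.1 When the ridge term can be omitted

For $\lambda_1>0$, put $\mathbf B=\mathbf C^n_{21}(\mathbf C^n_{11})^{-1}$ and

$$\mathbf v^{\pm}=\mathbf B\mathbf s_{(1)}\pm\frac{2\lambda_2}{\lambda_1}(\mathbf B\mathbf Q_{11}-\mathbf Q_{21})\beta^*_{(1)} .$$

Daye and Jeng state their conditions with $\mathbf v^-$. Replacing $\tilde{\mathbf C}$ by $\mathbf C^n$ in $\tilde{\mathbf v}$ gives $\mathbf v^+$, whose sign agrees with Slawski et al. (2010, Theorem 3). The next result, proved in Appendix 5.3, says when this replacement is allowed.

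**Corollary 1.** *In the setting of Section 2.1, assume (R1), and take a tuning sequence with $\lambda_1>0$.*

1. *If $\lambda_2^2=o(n\lambda_1)$ and (8) holds with $\mathbf v^+$ in place of $\tilde{\mathbf v}$, the sequence is sign consistent.*
2. *If $\lambda_2^2=o(n\lambda_1)$ and the sequence is sign consistent, then $\limsup\|\mathbf v^+\|_\infty\le1$.*
3. *If $\lambda_2(\lambda_1+\lambda_2)=o(n^{3/2})$ and the sequence is sign consistent, then $\|\mathbf v^+\|_\infty<1$ for all large $n$.*

The restriction in parts 1 and 2 holds automatically when $\lambda_2=O(\lambda_1)$.

### 3.2 Counterexamples

These examples explain the corrections and play no part in the proofs. Take standard normal errors, $p=3$, $q=2$, $\beta_1^*,\beta_2^*>0$, and

$$\mathbf Q=\operatorname{diag}(1,2,0),\qquad \mathbf C^n=\begin{pmatrix}\mathbf I_2&\mathbf c\\ \mathbf c^T&1+\|\mathbf c\|^2\end{pmatrix},$$

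where $\mathbf c\in\mathbb R^2$ converges as $n\to\infty$. For $n\ge7$, this Gram matrix is realized by $\mathbf X=\mathbf U(\mathbf C^n)^{1/2}$ with $U_{ik}=\sqrt2\cos(2\pi ik/n)$, $k=1,2,3$. Both (R1) and (R2) hold. With $\mu=\lambda_2/n$ and $t=2\lambda_2/\lambda_1$,

$$v^\pm=c_1+c_2\pm t(c_1\beta_1^*+2c_2\beta_2^*),\qquad \tilde v=\frac{c_1(1+t\beta_1^*)}{1+\mu}+\frac{c_2(1+2t\beta_2^*)}{1+2\mu}.$$

1. *The printed sufficient condition does not suffice.* Let $\mathbf c=(1,1)$ and $\beta^*=(1,1,0)$. Then $v^-=0$ at $\lambda_1=3\lambda_2=n^{4/5}$. But whenever $\lambda_1>0$, we have $\tilde v\ge2/(1+2\mu)\to2$. By Theorem 2, no tuning sequence is sign consistent.

2. *Repairing the sign alone is not enough.* Let $r=n^{-1/3}$, $\mathbf c=(4-r,-2)$ and $\beta^*=(1,1,0)$. At $\lambda_1=n^{3/5}$ and $\lambda_2=n^{14/15}$ we get $v^+=-r\to0$. For an arbitrary tuning sequence with $\lambda_1>0$,
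$$\tilde v=2+o(1)+\frac{2n}{\lambda_1}\cdot\frac{(4-2r)\mu^2-r\mu}{(1+\mu)(1+2\mu)}\ \ge\ 2+o(1)-\frac{n^{1/3}}{2\lambda_1},$$
because $(4-2r)\mu^2-r\mu\ge\mu^2-r\mu\ge-r^2/4$. By Theorem 2, a sign consistent sequence would have $\liminf\lambda_1/\sqrt n>0$. Then $\tilde v\ge2+o(1)$, contradicting (9). Again no sequence is sign consistent.

3. *The rate in part 1 of Corollary 1 is exact.* Fix a tuning sequence with $\lambda_1>0$ and $\limsup\lambda_2^2/(n\lambda_1)>0$. Let $\mathbf c=(k,-k)$ with $k>0$, and let $\beta^*=(2,1,0)$. Then $v^\pm=0$, while
$$\tilde v=\frac{k(1+2t)\mu}{(1+\mu)(1+2\mu)}\ge(4k+o(1))\frac{\lambda_2^2}{n\lambda_1}.$$
For a large enough constant $k$, (9) fails and the sequence is not sign consistent.

4. *The printed necessary condition is not necessary, with either sign.* Let $\mathbf c=(-1,2)$ and $\beta^*=(4,1,0)$, so that $v^\pm=1$ for all tuning parameters. Take $\lambda_1=\lambda_2=n^\alpha$ with $3/4<\alpha<1$. Then
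$$\tilde v=\frac{1-8\mu}{(1+\mu)(1+2\mu)},\qquad \Delta\sim11\,n^{2\alpha-1}.$$
This sequence is sign consistent by Theorem 1. In particular, the exponent $3/2$ in part 3 of Corollary 1 cannot be raised.

## 4 Discussion

The simplification comes from projecting in the norm given by the quadratic part of the objective. In that norm the cross term vanishes, so (7) is exact for every ratio $\lambda_2/\lambda_1$, and the irrepresentable vector $\mathbf m$ appears as the mean of a slope. The projection is also a contraction, which controls both the projected estimator and the noise. No formula for the estimator, dual certificate, or limit of inverse matrices is needed.

We have treated fixed $p$, as Daye and Jeng do. Their grouping results (their Theorems 1 and 2) are independent of sign consistency and are not considered here.

## 5 Appendix

Throughout, $\hat u=\hat\beta-\beta^*$.

### 5.1 Proof of Theorem 1

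Since $L(\hat\beta)\le L(\beta^*)$, (6) gives $F(\hat u)\le0$, and so $\|\hat u\|_A^2\le\|\mathbf g\|\,\|\hat u\|$. By (3) and $\|\Pi\hat u\|_A\le\|\hat u\|_A$,

$$\max\{\|\hat u\|,\|\Pi\hat u\|\}\le\frac{\|\hat u\|_A}{\sqrt{\kappa n}}\le\frac{\|\mathbf g\|}{\kappa n}.$$

The right side tends to zero in probability, because $E\|\mathbf g\|^2=4\sigma^2n\operatorname{tr}\mathbf C^n+\|\mathbf h\|^2=o(n^2)$. Hence, with probability tending to one, both $\beta^*+\hat u$ and $\beta^*+\Pi\hat u$ have signs $\mathbf s_{(1)}$ in their first $q$ coordinates.

By Chebyshev's inequality and (5), for each $j>q$,

$$P(|T_j|>\lambda_1)\le P(|T_j-m_j|>\Delta)\le4\sigma^2A_{jj}/\Delta^2\to0 .$$

So, with probability tending to one, (6) is an equality at both $\hat u$ and $\Pi\hat u$, and every term of the sum in (7) is nonnegative. Then

$$0\ge L(\hat\beta)-L(\beta^*+\Pi\hat u)=F(\hat u)-F(\Pi\hat u)\ge\|\hat u-\Pi\hat u\|_A^2 .$$

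Thus $\hat u=\Pi\hat u$, which gives $\hat\beta_{(2)}=0$ and $\operatorname{sgn}(\hat\beta)=\mathbf s$. □

### 5.2 Proof of Theorem 2

We use a standard bound of Paley–Zygmund type, and include its proof.

**Lemma 2.** *There is $\delta>0$, depending only on the error distribution, such that $P(\mathbf a^T\epsilon>\delta)\ge\delta^2/\sigma^2$ for every $n$ and every unit vector $\mathbf a\in\mathbb R^n$.*

*Proof.* The characteristic function of $\epsilon_1$ satisfies $\varphi(t)=1-\sigma^2t^2/2+o(t^2)$. Choose $t_0>0$ such that $|\varphi(t)|\le e^{-\sigma^2t^2/4}$ for $|t|\le t_0$. For $\xi=\mathbf a^T\epsilon$,

$$t_0E|\xi|\ge|1-Ee^{it_0\xi}|\ge1-\prod_k|\varphi(t_0a_k)|\ge1-e^{-\sigma^2t_0^2/4}=:4\delta t_0 .$$

Since $E\xi=0$, the Cauchy–Schwarz inequality gives

$$2\delta\le\tfrac12E|\xi|=E\max(\xi,0)\le\delta+\sigma P(\xi>\delta)^{1/2}. \qquad\square$$

To prove the theorem, choose $j>q$ and $\tau\in\{-1,1\}$ with $\tau m_j=\|\mathbf m\|_\infty$. These choices are not random.

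Suppose that $\operatorname{sgn}(\hat\beta)=\mathbf s$, and let $u=\hat u+t\tau\mathbf d_j$ with $t>0$. Then $\Pi u=\hat u$, and for small $t$, (6) is an equality at both $u$ and $\hat u$. By (7),

$$0\le L(\beta^*+u)-L(\hat\beta)=t^2\|\mathbf d_j\|_A^2+t(\lambda_1-\tau T_j).$$

Dividing by $t$ and letting $t\downarrow0$ gives $\tau T_j\le\lambda_1$, that is, $2\tau\epsilon^T\mathbf X\mathbf d_j\le\Delta$. With the unit vector $\mathbf a=\tau\mathbf X\mathbf d_j/\|\mathbf X\mathbf d_j\|$, we conclude that

$$P(\operatorname{sgn}(\hat\beta)\ne\mathbf s)\ge P\Big(\mathbf a^T\epsilon>\frac{\Delta}{2\|\mathbf X\mathbf d_j\|}\Big). \tag{10}$$

If the left side tends to zero, Lemma 2 and (5) force $\Delta>2\delta\|\mathbf X\mathbf d_j\|\ge2\delta\sqrt{\kappa n}$ for all large $n$. □

*Proof of Remark 2.* The Lindeberg–Feller theorem implies that $\mathbf a^T\epsilon\to_dN(0,\sigma^2)$ for any sequence of unit vectors with $\max_i|a_i|\to0$. Under (R2), the vector in (10) qualifies, since (3) gives $|a_i|\le\|\mathbf x_i\|/\sqrt{\kappa n}$. The right side of (10) can then tend to zero only if $\Delta/\|\mathbf X\mathbf d_j\|\to\infty$. By (5), this gives $\Delta/\sqrt n\to\infty$. The other direction is Theorem 1. □

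### 5.3 Proof of Corollary 1

We have $\lambda_1\mathbf v^+=\mathbf B\mathbf h_{(1)}-\mathbf h_{(2)}$ and $\mathbf A_{21}-\mathbf B\mathbf A_{11}=\lambda_2(\mathbf Q_{21}-\mathbf B\mathbf Q_{11})$. Hence

$$\mathbf m-\lambda_1\mathbf v^+=\lambda_2(\mathbf Q_{21}-\mathbf B\mathbf Q_{11})\mathbf A_{11}^{-1}\mathbf h_{(1)} .$$

Here $\mathbf B$ and $\mathbf Q$ are bounded, $\mathbf A_{11}^{-1}=O(1/n)$ and $\mathbf h=O(\lambda_1+\lambda_2)$. Therefore

$$\Delta=\lambda_1\big(1-\|\mathbf v^+\|_\infty\big)+O\big(\lambda_2(\lambda_1+\lambda_2)/n\big).$$

The remainder is $o(\lambda_1)$ in parts 1 and 2, and $o(\sqrt n)$ in part 3. Part 1 now follows from Theorem 1, and parts 2 and 3 follow from Theorem 2. □
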